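\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mat A}
\newcommand{\B}{\mat B}
\newcommand{\I}{\mat I}
\newcommand{\U}{\mat U}
\newcommand{\V}{\mat V}
\newcommand{\Y}{\mat Y}
\newcommand{\Z}{\mat Z}
\newcommand{\x}{\mat x}
\newcommand{\y}{\mat y}
\newcommand{\z}{\mat z}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Worst-Case Optimal Low-Rank Updates of Square Roots\\
and Other Functions of Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

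\begin{document}
\maketitle

\begin{abstract}
After a positive semidefinite perturbation of rank $k$, the square root of a
matrix can be approximately corrected by a term $\U\U^\T$ of low rank. We
determine how accurate such corrections can be in the spectral norm, for the
square root and for every continuous real function $f$ on a compact interval.
The worst case is taken over symmetric matrices whose spectra lie in the
interval before and after the perturbation. For corrections
$\U\U^\T-\V\V^\T$ with $kp$ columns in $\U$ and $kq$ columns in $\V$, the
worst-case error is exactly twice the uniform distance from $f$ to the rational
functions whose Bezoutian has at most $p$ positive and $q$ negative
eigenvalues. If only the rank $r$ of the correction is prescribed, the
worst-case error is between one and two times the error of best rational
approximation of degree $\lfloor r/k\rfloor$, and for $r\ge k$ neither constant
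can be improved. For the square root and inverse square root the factor is
exactly two. Finally, we deduce a sharp stability result for Loewner's theorem:
if $f$ preserves the semidefinite order up to $\epsilon\I$ in all dimensions,
then it is within $\epsilon/2$ of an operator monotone function.
\end{abstract}

\section{Introduction}

Algorithms for whitening, Gaussian sampling and preconditioned optimization
maintain a function $f(\A)$ of a symmetric matrix while $\A$ receives updates
$\Z\Z^\T$ of small rank $k$. For the inverse, the resulting change in $f(\A)$
has rank at most $k$. For the square root and inverse square root it usually has
full rank, but \citet{SDA22} proved that its singular values decay
geometrically, and they approximate it by a factored correction $\pm\U\U^\T$.

Their paper begins by asking which functions admit approximate low-rank
corrections. One sufficient condition is well known: it is enough that $f$ be
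close to a rational function of low degree. However, a correction may be
tailored to $\A$ and $\Z$, and need not come from any scalar approximation of
$f$. Can this freedom give much smaller errors? Which functions admit
corrections of the semidefinite form $\U\U^\T$? And what is the smallest error
that can be guaranteed for the square root itself?

In this paper we answer these questions in the worst case, for every continuous
real function $f$ on a compact interval $K$. Errors are measured in the spectral
norm, and the worst case is over all $\A$ and $\Z$ for which $\A$ and
$\A+\Z\Z^\T$ have their spectra in $K$. Our main result
(Theorem~\ref{thm:main}) is the identity
\begin{equation}\label{eq:intro}
\sup_{\A,\Z}\ \inf_{\U,\V}\
\big\|f(\A+\Z\Z^\T)-f(\A)-(\U\U^\T-\V\V^\T)\big\|_2
=2\min_{R}\ \max_{x\in K}|f(x)-R(x)|.
\end{equation}
Here $\Z$, $\U$ and $\V$ have $k$, $r_+$ and $r_-$ columns, and $R$ ranges over
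the real rational functions whose Bezoutian has at most $\lfloor r_+/k\rfloor$
positive and $\lfloor r_-/k\rfloor$ negative eigenvalues. For $r_-=0$ these are
the operator monotone rational functions of degree at most
$\lfloor r_+/k\rfloor$. The supremum is attained by a diagonal $\A$ of order at
most $r_++r_-+k$, and the lower bound applies to every algorithm, whatever its
cost.

We then let the signs in the correction depend on the input, so that only its
rank $r$ is prescribed. This gains at most a factor of two: the worst-case error
lies between $E$ and $2E$, where $E$ is the error of best rational approximation
of $f$ of degree $\lfloor r/k\rfloor$ (Theorem~\ref{thm:free}). Thus the
sufficient condition above is also necessary, with no loss in the degree. For
the square root and inverse square root the error is exactly $2E$, and the
geometric rate given by the argument of \citet{SDA22} cannot be improved.
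Finally, the same construction shows that the largest violation of operator
monotonicity by $f$ is exactly twice its distance from the operator monotone
functions (Corollary~\ref{cor:loewner}).

\subsection{Related Work}

The numerical literature on updating matrix functions concentrates on upper
bounds. \citet{BV00} showed that for a rational function of degree $m$, a
rank-one perturbation leads to a correction of rank at most $m$. Polynomial and
rational Krylov methods were developed by \citet{BKS18} and \citet{BCKS21}. In
the symmetric case, Theorem~4.5 of the latter bounds the error by four times
that of the best rational approximation with the chosen poles.
Theorem~\ref{thm:free} shows that with optimal poles this guarantee is within a
factor of four of what any correction of the same rank can guarantee. The decay
bound of \citet{SDA22} rests on the estimates of \citet{BT17} for matrices with
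displacement structure. \citet{Ansari26} determines the exact rank of a square
root correction, but not the size of its singular values.

The closest lower bounds that we know are those of \citet[Section~9]{AP10}. They
use Hankel operators to construct finite-rank perturbations, and obtain Besov
space conditions that are necessary for the correction to lie in a Schatten
class. Hankel operators measure their symbols in BMO, which does not control the
uniform error that appears in Eq.~\eqref{eq:intro}. In form, our
Corollary~\ref{cor:eig} is an analogue for an interval of the theorem of
\citet{AAK71}, but the proof does not use that theorem.

Several of our ingredients are classical. The connection between operator
monotonicity, rank-one perturbations and rational interpolation is due to
\citet{Loewner34}; see \citet{Simon19}. \citet{AR99} extended Loewner's theorem
to kernels with finitely many negative squares, and \citet{Brockett76} studied
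the partition of the real rational functions by signature. Placing eigenvalues
at the extrema of an error curve is the way \citet{Greenbaum79} proved sharpness
of the conjugate gradient bound, and a symmetric eigenvalue problem attached to
alternation points appears in the rational Remez algorithm \citep{FNTB18}. In
Theorem~\ref{thm:free} we use the zeros of the error together with its extrema.
This idea comes from the comparison of real and complex rational approximation
by \citet{Levin86} and \citet{RV89}, where a factor of two also appears.

\section{Preliminaries}

\subsection{Notation and Basic Definitions}

Throughout, $K=[a,b]$ with $a<b$, the function $f:K\to\R$ is continuous, and
$\|g\|_K=\max_{x\in K}|g(x)|$. Eigenvalues $\lambda_j$ and singular values
$\sigma_j$ are in decreasing order, and $\sigma_j=0$ if $j$ exceeds the order of
the matrix.

A \emph{$k$-update} of order $n$ is a pair $(\A,\B)$ of real symmetric
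$n\times n$ matrices with spectra in $K$ such that $\B=\A+\Z\Z^\T$ for some
$\Z\in\R^{n\times k}$. A downdate is such a pair read in the opposite order, so
it needs no separate treatment. When the pair is understood we write
$\Delta_g=g(\B)-g(\A)$. For any real or complex continuous $g$ we have
$\|\Delta_g\|_2\le2\|g\|_K$. The function $f$ is \emph{operator monotone} on $K$
if $\Delta_f\succeq0$ for every $k$ and every $k$-update.

The \emph{inertia} $\In(\mat M)=(p,q)$ of a symmetric matrix lists its numbers
of positive and negative eigenvalues. We compare and add such pairs
componentwise. Inertia is subadditive, the condition $\In(\mat M)\le(p,q)$ is
preserved under limits, and inertia is constant along a continuous path of
symmetric matrices of constant rank.

All our examples are built from the following standard converse to eigenvalue
interlacing.

\begin{lem}\label{lem:interlace}
Let $x_1<y_1<x_2<\dots<x_n<y_n$ and $\A=\diag(x_1,\dots,x_n)$. There is a
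$\z\in\R^n$ such that $\A+\z\z^\T$ has eigenvalues $y_1,\dots,y_n$.
\end{lem}

\begin{proof}
Take $z_i^2=\prod_j(y_j-x_i)/\prod_{j\ne i}(x_j-x_i)$. This is positive, since
each product has $i-1$ negative factors. By partial fractions,
\[
\frac{\det(\A+\z\z^\T-t\I)}{\det(\A-t\I)}
=1+\sum_i\frac{z_i^2}{x_i-t}=\prod_j\frac{y_j-t}{x_j-t}.\qedhere
\]
\end{proof}

\subsection{The Inertia of a Rational Function}

Let $R=u/v$ with $u$ and $v$ coprime polynomials. The \emph{degree} of $R$ is
$m=\max(\deg u,\deg v)$; constants have degree zero. The \emph{Bezoutian} is the
symmetric $m\times m$ matrix $\mat H$ defined by
\begin{equation}\label{eq:bez}
L_R(x,y):=\frac{R(x)-R(y)}{x-y}
=\frac{1}{v(x)v(y)}\sum_{i,j=0}^{m-1}H_{ij}x^iy^j,
\end{equation}
with $L_R(x,x)=R'(x)$. Its entries are bilinear in the coefficients of $u$ and
$v$. It is a classical fact that the Bezoutian of coprime polynomials is
nonsingular \citep{KN81}.

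For real $R$ we define $\In(R)=\In(\mat H)$. The two entries of $\In(R)$ add up
to $m$. By Eq.~\eqref{eq:bez}, at any $N\ge m$ distinct real points that are not
poles, the \emph{Loewner matrix} $[L_R(x_i,x_j)]$ equals $\Y\mat H\Y^\T$ for a
$\Y$ of full column rank. Hence its inertia is $\In(R)$.

\begin{lem}\label{lem:basic}
The following hold for real rational functions.
\begin{enumerate}
\item[(a)] $\In(R+S)\le\In(R)+\In(S)$.
\item[(b)] Suppose that $u_i\to u$ and $v_i\to v\not\equiv0$, where all
polynomials have bounded degree. If $\In(u_i/v_i)\le(p,q)$ for all $i$, then
$\In(u/v)\le(p,q)$.
\item[(c)] Let $S(x)=\sum_{i=1}^js_i(c-x)^{-i}$ with $c\in\R$ and $s_j\neq0$,
and let $\omega=\sign s_j$. Then $\In(S)=(\frac j2,\frac j2)$ for even $j$, and
$\In(S)=(\frac{j+\omega}2,\frac{j-\omega}2)$ for odd $j$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a) and (b), apply the corresponding properties of matrices to Loewner
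matrices at sufficiently many points. In (b) we choose points where $v\ne0$, so
that the Loewner matrices converge.

For (c), put $\xi=(c-x)^{-1}$ and $\zeta=(c-y)^{-1}$. Since
$\xi-\zeta=\xi\zeta(x-y)$,
\[
L_S(x,y)=\sum_{\mu,\nu=1}^{j}s_{\mu+\nu-1}\,\xi^\mu\zeta^\nu,
\]
where $s_i=0$ for $i>j$. So $\In(S)$ is the inertia of $[s_{\mu+\nu-1}]$. This
matrix is zero below its antidiagonal, and it stays nonsingular as
$s_1,\dots,s_{j-1}$ are scaled down to zero. What remains is $s_j$ times the
exchange matrix, and the exchange matrix has inertia
$(\lceil j/2\rceil,\lfloor j/2\rfloor)$.
\end{proof}

We use two approximation errors. In both, $R$ ranges over real rational
functions with no poles in $K$:
\[
E_l(f)=\inf_{\deg R\le l}\|f-R\|_K,\qquad
E^{p,q}(f)=\inf_{\In(R)\le(p,q)}\|f-R\|_K.
\]
They are related by $E_l(f)=\min_{p+q=l}E^{p,q}(f)$.

\subsection{Problem Statement}

We allow the correction to depend on the update in an arbitrary way, and we
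restrict only its form.

\begin{problem}
Given $f$, $k\ge1$ and nonnegative integers $r_+,r_-,r$, determine
\begin{align*}
W_k(f;r_+,r_-)&=\sup_{(\A,\B)}\ \inf_{\U\in\R^{n\times r_+},\
\V\in\R^{n\times r_-}}\|\Delta_f-(\U\U^\T-\V\V^\T)\|_2,\\
W_k(f;r)&=\sup_{(\A,\B)}\ \sigma_{r+1}(\Delta_f),
\end{align*}
where the suprema are over all $k$-updates of all orders $n$.
\end{problem}

The second quantity is the worst-case error of the best correction of rank at
most $r$. The corrections sought in \citet[Problem~2]{SDA22} correspond to
$r_-=0$, with $f(x)=x^{1/2}$ or $f(x)=-x^{-1/2}$.

\section{Corrections for Rational Functions}

In this section we show that the inertia of a rational function controls the
inertia of its corrections. We start with a form of the rank bound of
\citet{BV00}. For $R=u/v$ of degree $m$, let
\[
\Y(\mat M,\z)=v(\mat M)^{-1}[\,\z,\ \mat M\z,\ \dots,\ \mat M^{m-1}\z\,].
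\]

\begin{lem}\label{lem:rank}
Let $\A$ and $\B=\A+\sum_{i=1}^k\tau_i\z_i\z_i^\T$ be real symmetric. Let $R$ be
a real or complex rational function of degree $m$ with no pole at their
eigenvalues. Then
\[
\Delta_R=\sum_{i=1}^k\tau_i\,\Y(\B,\z_i)\,\mat H\,\Y(\A,\z_i)^\T.
\]
In particular, $\Delta_R$ has rank at most $km$.
\end{lem}

\begin{proof}
Let $\A\x=x\x$ and $\B\y=y\y$. Then
\[
\y^\T\Delta_R\x=L_R(y,x)(y-x)\,\y^\T\x=L_R(y,x)\,\y^\T(\B-\A)\x
=\sum_i\tau_iL_R(y,x)(\y^\T\z_i)(\z_i^\T\x).
\]
By Eq.~\eqref{eq:bez}, the right-hand side of the claimed formula gives the same
value. Both $\A$ and $\B$ have a basis of eigenvectors, so the formula follows.
\end{proof}

Since $\Delta_f-\Delta_R=\Delta_{f-R}$, for spectra in $K$ and $R$ without poles
in $K$ we obtain
\begin{equation}\label{eq:upper}
\sigma_{km+1}(\Delta_f)\le2\|f-R\|_K.
\end{equation}
This holds for indefinite perturbations as well. For semidefinite ones we can
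also keep track of signs.

\begin{lem}\label{lem:inertia}
Let $R$ be a real rational function with no poles in $K$ and $\In(R)=(p,q)$.
Then $\In(\Delta_R)\le(kp,kq)$ for every $k$-update.
\end{lem}

\begin{proof}
We can add the columns of $\Z$ one at a time. The intermediate matrices lie
between $\A$ and $\B$, so their spectra are in $K$. By subadditivity it suffices
to treat $\B=\A+\z\z^\T$. We may assume that $m=p+q\ge1$.

Suppose first that $\z,\A\z,\dots,\A^{m-1}\z$ are linearly independent. For
$0\le t\le1$ let
\[
\B_t=\A+t\z\z^\T,\qquad \mat M_t=\Y(\B_t,\z)\,\mat H\,\Y(\A,\z)^\T.
\]
The span of $\z,\B_t\z,\dots,\B_t^{m-1}\z$ does not depend on $t$. Thus
$\Y(\B_t,\z)$ has full column rank, and $\mat M_t$ has rank $m$ for every $t$.
For $t>0$, Lemma~\ref{lem:rank} gives $\mat M_t=(R(\B_t)-R(\A))/t$. So
$\mat M_t$ is a continuous path of symmetric matrices of constant rank, and
\begin{equation}\label{eq:generic}
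\In(\Delta_R)=\In(\mat M_1)=\In(\mat M_0)=\In(\mat H)=(p,q).
\end{equation}

In general, replace $\A$ by $\A\oplus\mat C$, where $\mat C$ is diagonal with
$m$ distinct entries in $K$, and append $m$ entries equal to $\delta>0$ to $\z$.
The independence assumption now holds. For small $\delta$ all spectra lie in a
slightly larger interval that is still free of poles, so Eq.~\eqref{eq:generic}
applies. As $\delta\to0$ the correction tends to $\Delta_R\oplus\mat 0$, whose
inertia is therefore at most $(p,q)$.
\end{proof}

By Lemma~\ref{lem:inertia} and Eq.~\eqref{eq:generic}, $R$ is operator monotone
on $K$ if and only if $q=0$. Hence $E^{p,0}(f)$ is the distance from $f$ to the
operator monotone rational functions of degree at most $p$.

\section{The Exact Error for Corrections with Prescribed Signs}

Suppose that the error $e=f-R$ equals $-E$ at all eigenvalues of $\A$ and $+E$
at all eigenvalues of $\B$. Then $\Delta_f=\Delta_R+2E\I$, and
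Lemma~\ref{lem:inertia} shows that many eigenvalues of $\Delta_f$ are at least
$2E$. To use this observation we need an alternation theorem for $E^{p,q}$ that
controls both the number of oscillations and their direction.

\subsection{An Alternation Lemma}

\begin{lem}\label{lem:alt}
The infimum $E=E^{p,q}(f)$ is attained. Suppose that $E>0$, let $R$ be a
minimizer, and write $\In(R)=(p',q')$ and $e=f-R$. Then there are a sign
$\eta=\pm1$ and points $x_1<y_1<\dots<x_n<y_n$ in $K$ such that
\[
e(x_i)=-\eta E,\qquad e(y_i)=\eta E,\qquad
n=\begin{cases}p+q'+1&\text{if }\eta=+1,\\ p'+q+1&\text{if }\eta=-1.\end{cases}
\]
\end{lem}

\begin{proof}
\emph{Existence.} Take a minimizing sequence $u_i/v_i$ in lowest terms with
$\|v_i\|_K=1$. The degrees are at most $p+q$ and the norms $\|u_i\|_K$ are
bounded. Along a subsequence, $u_i\to u$ and $v_i\to v\not\equiv0$. We have
$|f-u/v|\le E$ on $K$ away from the zeros of $v$. So after cancellation $u/v$
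has no pole in $K$, and the bound holds on all of $K$.
Lemma~\ref{lem:basic}(b) gives $\In(u/v)\le(p,q)$.

\emph{A direction of descent.} Now let $R=u/v$ be any minimizer, in lowest
terms, and let $m=p'+q'$ be its degree. The sets $\{e=E\}$ and $\{e=-E\}$ are
compact and disjoint. Their union therefore splits into finitely many
consecutive groups, say $N$, such that the sign of $e$ is constant on each group
and alternates between groups. Let $\omega$ be the sign on the rightmost group.
By placing one zero between each two consecutive groups, we get a polynomial $h$
of degree $N-1$ that has the sign of $e$ wherever $|e|=E$. Fix $c>b$ with
$v(c)\ne0$. Then $\sign h(c)=\omega$. Put
\[
j=\max(N-1-2m,\,0),\qquad g(x)=\frac{h(x)}{v(x)^2(c-x)^j}.
\]
The function $g$ also has the sign of $e$ wherever $|e|=E$. On a small
neighborhood of that set $eg$ is bounded below by a positive constant, and off
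the neighborhood $|e|$ is bounded away from $E$. Hence there is a $\gamma>0$
such that
\begin{equation}\label{eq:descent}
\|e-tg\|_K\le E-\gamma t\qquad\text{for all small }t>0.
\end{equation}

\emph{The inertia needed to move in this direction.} Let $S$ be the principal
part of $g$ at $c$. If $j=0$ then $S=0$. Otherwise $S$ has the form in
Lemma~\ref{lem:basic}(c), with $s_j=h(c)/v(c)^2$ of sign $\omega$. The function
\[
h_0=v^2(g-S)=\frac{h-v^2(c-x)^jS}{(c-x)^j}
\]
has no pole at $c$, and its numerator is a polynomial of degree at most $2m+j$.
So $h_0$ is a polynomial of degree at most $2m$.

Consider the linear map $(u_1,v_1)\mapsto vu_1-uv_1$ on pairs of real
polynomials of degree at most $m$. By coprimality its kernel is spanned by
$(u,v)$. Its range thus has dimension $2m+1$, and consists of all polynomials of
degree at most $2m$. Choose $u_1,v_1$ with $vu_1-uv_1=h_0$, and set
\[
R_t=\frac{u+tu_1}{v+tv_1}+tS.
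\]
For small $t>0$ this function has no poles in $K$, and $R_t=R+tg+O(t^2)$
uniformly on $K$. By Eq.~\eqref{eq:descent}, $\|f-R_t\|_K<E$. The Bezoutian of
the first term of $R_t$ is a small perturbation of the nonsingular matrix
$\mat H$, so that term has inertia $(p',q')$. Writing $\In(S)=(p'',q'')$, we get
$\In(R_t)\le(p'+p'',q'+q'')$. Since $R$ is a minimizer,
\begin{equation}\label{eq:either}
p'+p''\ge p+1\qquad\text{or}\qquad q'+q''\ge q+1.
\end{equation}
In particular $S\neq0$, so $j\ge1$ and $N=2m+j+1$.

\emph{Counting.} Suppose that the first inequality in Eq.~\eqref{eq:either}
holds. Lemma~\ref{lem:basic}(c) gives
\[
N=\begin{cases}
2(m+p'')&\text{if $j$ is odd and }\omega=+1,\\
2(m+p'')+1&\text{if $j$ is even},\\
2(m+p'')+2&\text{if $j$ is odd and }\omega=-1.
\end{cases}
\]
In each case there are $2(m+p'')$ consecutive groups of which the last is
positive. Moreover, $m+p''=q'+p'+p''\ge p+q'+1$. Taking one point from each of
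the last $2(p+q'+1)$ of these groups proves the claim with $\eta=+1$. If the
second inequality holds, apply the same count to $-f$, $-R$ and $-S$. Negation
exchanges the two entries of the inertia, and we obtain the claim with
$\eta=-1$.
\end{proof}

\subsection{The Worst-Case Error}

\begin{thm}\label{thm:main}
Let $f:K\to\R$ be continuous, and let $p=\lfloor r_+/k\rfloor$ and
$q=\lfloor r_-/k\rfloor$. Then
\[
W_k(f;r_+,r_-)=2E^{p,q}(f).
\]
The supremum is attained by a $k$-update of order at most $k(p+q+1)$ in which
$\A$ is diagonal.
\end{thm}

\begin{proof}
Let $R$ attain $E=E^{p,q}(f)$, and let $e=f-R$. For every $k$-update,
Lemma~\ref{lem:inertia} gives $\In(\Delta_R)\le(r_+,r_-)$. So $\Delta_R$ is a
correction of the required form, and its error is $\|\Delta_e\|_2\le2E$. This
proves the upper bound, and also the whole theorem if $E=0$.

If $E>0$, take the points of Lemma~\ref{lem:alt}. Lemma~\ref{lem:interlace}
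gives a $1$-update of order $n\le p+q+1$ in which $\A$ has the eigenvalues $x_i$
and $\B$ has the eigenvalues $y_i$. Then $e(\A)=-\eta E\I$ and
$e(\B)=\eta E\I$, so
\begin{equation}\label{eq:shift}
\Delta_f=\Delta_R+2\eta E\I.
\end{equation}
Suppose that $\eta=+1$. By Lemma~\ref{lem:inertia}, $\Delta_R$ has at most $q'$
negative eigenvalues. Hence at least $n-q'=p+1$ eigenvalues of $\Delta_f$ are at
least $2E$. The direct sum of $k$ copies of this pair is a $k$-update with at
least $k(p+1)>r_+$ such eigenvalues. Given $\U$ and $\V$, the span of the
corresponding eigenvectors contains a unit vector $\x$ with $\U^\T\x=0$, and
\[
\x^\T(\Delta_f-\U\U^\T+\V\V^\T)\x\ge2E.
\]
If $\eta=-1$, then at least $n-p'=q+1$ eigenvalues of $\Delta_f$ are at most
$-2E$. After taking $k$ copies we can choose $\x$ with $\V^\T\x=0$, and the same
quadratic form is at most $-2E$.
\end{proof}

The construction also gives the largest possible value of each eigenvalue of the
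correction.

\begin{cor}\label{cor:eig}
Let $p=\lfloor r/k\rfloor$. Over all $k$-updates of order greater than $r$,
\[
\sup\lambda_{r+1}(\Delta_f)=2\inf_{q\ge0}E^{p,q}(f).
\]
\end{cor}

\begin{proof}
Denote the infimum by $d$. If $\In(R)\le(p,q)$ then
$\lambda_{r+1}(\Delta_R)\le0$, so Weyl's inequality gives
$\lambda_{r+1}(\Delta_f)\le2d$. If $d=0$, equality holds for $\B=\A$. Otherwise,
by the Weierstrass theorem we can choose $q$ with $E_q(f)<d$. Consider the
$1$-update in Eq.~\eqref{eq:shift} for this $p$ and $q$. The case $\eta=-1$
would give $\sigma_{q+1}(\Delta_f)\ge2d>2E_q(f)$, contrary to
Eq.~\eqref{eq:upper}. So $\eta=+1$, and $k$ copies give
$\lambda_{r+1}(\Delta_f)\ge2d$.
\end{proof}

The lower bound does not depend on a special choice of $\A$. Any matrix with a
sufficiently dense spectrum has an update that is almost as hard.

\begin{prop}
Fix $f,k,r_+,r_-$ and $\epsilon>0$. There is a $\delta>0$ with the following
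property. If $\A$ is symmetric with spectrum in $K$, and has an eigenvalue in
every subinterval of $K$ of length $\delta$, then there is a $k$-update
$(\A,\B)$ for which every correction $\U\U^\T-\V\V^\T$ with $r_+$ and $r_-$
columns has error at least $W_k(f;r_+,r_-)-\epsilon$.
\end{prop}

\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:main}, and may assume that
$E>0$. Choose $x_i'\in(x_i,y_i)$ so that $|e+\eta E|\le\epsilon$ on
$[x_i,x_i']$. For small $\delta$, each of these intervals contains $k$
eigenvalues of $\A$. We can therefore form $k$ mutually orthogonal invariant
subspaces of dimension $n$, each with one eigenvalue in every interval. On each
subspace, use Lemma~\ref{lem:interlace} to move the eigenvalues to
$y_1,\dots,y_n$, and leave the rest of $\A$ unchanged. On these subspaces
$\eta\Delta_f\succeq\eta\Delta_R+(2E-\epsilon)\I$. The argument following
Eq.~\eqref{eq:shift} now applies with $2E-\epsilon$ in place of $2E$.
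\end{proof}

\section{Error Bounds for Corrections with Arbitrary Signs}

Let $l=\lfloor r/k\rfloor$. If the split $r=r_++r_-$ is chosen optimally for
$f$, but before the update is known, then Theorem~\ref{thm:main} shows that the
worst-case error is exactly $2E_l(f)$. We now show that choosing the split
afterwards gains at most a factor of two. The hard instance is different: the
eigenvalues of $\A$ are placed at zeros of the error.

\begin{thm}\label{thm:free}
Let $f:K\to\R$ be continuous and $l=\lfloor r/k\rfloor$. Then
\[
E_l(f)\le W_k(f;r)\le2E_l(f).
\]
The lower bound already holds for a $k$-update of order at most $k(2l+1)$.
\end{thm}

\begin{proof}
The upper bound follows from Eq.~\eqref{eq:upper}. For the lower bound, assume
that $E=E_l(f)>0$. The classical equioscillation theorem
\citep[Theorem~24.1]{Trefethen13} states that a best approximation $R$ exists,
and that if its degree is $m\le l$, then $e=f-R$ takes the values $\pm E$
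alternately at $l+m+2$ points. Call these points $y_0<\dots<y_n$, where
$n=l+m+1$, and choose zeros $x_i\in(y_{i-1},y_i)$ of $e$.

Apply Lemma~\ref{lem:interlace} to $x_1<y_1<\dots<x_n<y_n$. For the resulting
$1$-update, $e(\A)=\mat 0$ and $e(\B)^2=E^2\I$. By Lemma~\ref{lem:rank}, the
null space of $\Delta_R$ has dimension at least $n-m=l+1$. Every $\x$ in it
satisfies
\[
\|\Delta_f\x\|_2=\|e(\B)\x\|_2=E\|\x\|_2.
\]
So $\sigma_{l+1}(\Delta_f)\ge E$. For the direct sum of $k$ copies, at least
$k(l+1)\ge r+1$ singular values are at least $E$.
\end{proof}

The upper bound is an equality for all operator monotone functions.

\begin{cor}\label{cor:monotone}
Let $f$ be continuous and operator monotone on $K$, and let
$l=\lfloor r/k\rfloor$. Then
\[
W_k(f;r)=W_k(f;r,0)=2E_l(f).
\]
If $E_l(f)>0$, there is a $k$-update of order $k(l+1)$ with
$\lambda_{\min}(\Delta_f)=2E_l(f)$.
\end{cor}

\begin{proof}
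Since $\Delta_f\succeq0$, it has a best rank-$r$ approximation of the form
$\U\U^\T$. Therefore
\[
2E_l(f)\ge W_k(f;r)=W_k(f;r,0)=2E^{l,0}(f)\ge2E_l(f).
\]
Now take $(p,q)=(l,0)$ in Eq.~\eqref{eq:shift}. Positivity of $\Delta_f$ rules
out $\eta=-1$, so $n=l+1$. The matrix $\Delta_R$ is positive semidefinite of
rank at most $l$, so $\lambda_{\min}(\Delta_f)=2E_l(f)$. Take $k$ copies.
\end{proof}

For other functions the lower bound is the correct one.

\begin{prop}
Let $l=\lfloor r/k\rfloor$. If $l\ge2$, there is a continuous $f$ with
$W_k(f;r)=E_l(f)>0$. If $l=1$, the ratio $W_k(f;r)/E_l(f)$ can be arbitrarily
close to $1$.
\end{prop}

\begin{proof}
After an affine change of variable, $K=[-1,1]$. For $\tau>0$ let
\[
\theta(x)=2l(\arctan\tau x+\arctan\tau),\qquad f=2\cos\theta.
\]
The function $G=\exp(\mathrm i\theta)$ is a constant multiple of
$((1+\mathrm i\tau x)/(1-\mathrm i\tau x))^l$, so it is a complex rational
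function of degree $l$. Since $|f-G|=|\overline G|=1$ on $K$,
Eq.~\eqref{eq:upper} gives $W_k(f;r)\le2$.

For $l\ge2$ take $\tau=\tan\frac{(l+1)\pi}{4l}$. Then $\theta$ increases from
$0$ to $(l+1)\pi$, so $f$ alternates between $\pm2$ at $l+2$ points. A real $R$
with $\|f-R\|_K<2$ would change sign $l+1$ times, which is impossible in degree
at most $l$. Thus $E_l(f)\ge2$, and Theorem~\ref{thm:free} gives equality. For
$l=1$ and large $\tau$, the function takes the values $2$, $-2$ and $f(1)>0$ in
this order. The same argument gives $E_1(f)\ge f(1)$, which tends to $2$ as
$\tau\to\infty$.
\end{proof}

\section{Applications}

\subsection{Square Roots and Inverse Square Roots}

Let $0<a<b$ and $\alpha,\beta=\pm1$. The algorithms of \citet{SDA22} return a
$\U\in\R^{n\times r}$ for which $\A^{\beta/2}+\alpha\beta\U\U^\T$ approximates
$(\A+\alpha\Z\Z^\T)^{\beta/2}$. The function $\beta x^{\beta/2}$ is operator
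monotone. So in all four cases, by Corollary~\ref{cor:monotone}, the smallest
error that can be guaranteed for spectra in $[a,b]$ is exactly
\[
2E_{\lfloor r/k\rfloor}(x^{\beta/2}).
\]
Indefinite corrections do not improve this guarantee, and neither does raising
the rank from $kl$ to $kl+k-1$.

We next compare with their decay bound. Let $\kappa=b/a$ and
$\rho=\exp(\pi^2/(2\mu(\kappa^{-1/2})))$, where $\mu$ is the Gr\"otzsch ring
function. It satisfies $\mu(t)\le\log(4/t)$, and the difference tends to zero as
$t\to0$. We use two facts from \citet[Section~3]{BT17} about the intervals
$\pm[\sqrt a,\sqrt b]$. Their Zolotarev numbers satisfy
$\rho^{-2j}\le Z_j\le\min(1,4\rho^{-2j})$, and the error of best rational
approximation of degree $j$ to the sign function on their union is
$2\sqrt{Z_j}/(1+Z_j)$. In particular, that error is at least $\rho^{-j}$.

The Sylvester equation argument of \citet[Theorem~3]{SDA22}, applied to spectra
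in $[a,b]$, gives $\sigma_{kl+1}(\Delta)\le4\rho^{-2l}\sigma_1(\Delta)$ for
$\Delta=\B^{\beta/2}-\A^{\beta/2}$. The rate $\rho^{-2}$ is optimal for every
$\kappa$.

\begin{cor}
For $\beta=\pm1$, $k\ge1$ and $l\ge0$, there is a $k$-update for which
$\Delta\ne\mat 0$ and
\[
\sigma_{kl+k}(\Delta)\ge\frac{2}{\rho(\sqrt\kappa-1)}\,\rho^{-2l}\,
\sigma_1(\Delta).
\]
\end{cor}

\begin{proof}
Let $c=\min_K x^{\beta/2}$, and let $R$ attain $E=E_l(x^{\beta/2})$. The
function $y^{-\beta}R(y^2)$ has degree at most $2l+1$, and is within $E/c$ of
$\sign y$ on $\pm[\sqrt a,\sqrt b]$. Hence $E\ge c\rho^{-2l-1}$. The update in
Corollary~\ref{cor:monotone} has $\sigma_{kl+k}(\Delta)=2E$. Also
$\sigma_1(\Delta)\le c(\sqrt\kappa-1)$, since $\A^{\beta/2}$ and $\B^{\beta/2}$
have their spectra in $[c,c\sqrt\kappa]$.
\end{proof}

\subsection{Fractional Powers and Second-Order Optimization}

Let $K=[0,1]$ and $0<\gamma<1$. \citet{Stahl03} proved that
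$E_l(x^\gamma)\sim4^{1+\gamma}\sin(\pi\gamma)\exp(-2\pi\sqrt{\gamma l})$ as
$l\to\infty$. Since $x^\gamma$ is operator monotone,
Corollary~\ref{cor:monotone} gives
\[
W_k(x^\gamma;r)\sim2\cdot4^{1+\gamma}\sin(\pi\gamma)\exp(-2\pi\sqrt{\gamma l}),
\qquad l=\lfloor r/k\rfloor\to\infty.
\]
For the square root this is $16\exp(-\pi\sqrt{2l})$.

The \textsc{Shampoo} optimizer \citep{GKS18} maintains the inverse fourth root
of a matrix $\A\succeq\epsilon\I$ with no a priori upper bound. The map
$(\A,\B)\mapsto(\epsilon\B^{-1},\epsilon\A^{-1})$ is a bijection from
$k$-updates with spectra in $[\epsilon,\infty)$ to those with spectra in
$(0,1]$, and the latter are dense among the $k$-updates on $[0,1]$. So the
worst-case error of the best rank-$r$ correction in a single such step is
\[
2\epsilon^{-1/4}E_l(x^{1/4})\sim8\epsilon^{-1/4}\exp(-\pi\sqrt l).
\]

\subsection{Stability of Loewner's Theorem}

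A function admits semidefinite corrections with error $\epsilon$, of
unrestricted rank, exactly when $\Delta_f\succeq-\epsilon\I$ for all updates. We
now identify these functions. The first statement needs the hypothesis in only
one dimension.

\begin{thm}\label{thm:loewner}
Let $f:K\to\R$ be continuous, $d\ge1$ and $\epsilon\ge0$. Suppose that
$\Delta_f\succeq-\epsilon\I$ for every $1$-update of order $d$. Then there is a
rational function $R$ of degree at most $d-1$, operator monotone on $K$, such
that
\[
\|f-R\|_K\le\max\{\epsilon/2,\ E_{d-1}(f)\}.
\]
If $\epsilon=0$, then also $\|f-R\|_K\le(f(b)-f(a))/(2d)$.
\end{thm}

\begin{proof}
The hypothesis extends to smaller orders, by adding the same diagonal block to
both matrices. Let $R$ attain $E=E^{d-1,0}(f)$. We may assume that $E>0$, and we
consider the $1$-update in Eq.~\eqref{eq:shift}, whose order is at most $d$. If
$\eta=-1$, then $\Delta_f$ has an eigenvalue at most $-2E$, so
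$E\le\epsilon/2$. If $\eta=+1$, then the order is $d$ and
$\Delta_f\succeq2E\I$. In that case Eq.~\eqref{eq:upper} gives
$E\le E_{d-1}(f)$.

When $\epsilon=0$ only the second case can occur, and $f$ is nondecreasing.
Therefore
\[
2dE\le\tr\Delta_f=\sum_{i=1}^d\big(f(y_i)-f(x_i)\big)\le f(b)-f(a).\qedhere
\]
\end{proof}

\begin{cor}\label{cor:loewner}
For a continuous $f:K\to\R$ and $\epsilon>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $f(\A)\preceq f(\B)+\epsilon\I$ for all symmetric $\A\preceq\B$ with
spectra in $K$.
\item[(b)] $f(\A)\preceq f(\B)+\epsilon\I$ for all $1$-updates.
\item[(c)] $\|f-R\|_K\le\epsilon/2$ for some rational function $R$ that is
operator monotone on $K$.
\end{enumerate}
\end{cor}

\begin{proof}
Clearly (a) implies (b). For (b) implies (c), apply Theorem~\ref{thm:loewner}
with $d$ so large that $E_{d-1}(f)\le\epsilon/2$. If (c) holds, then
$\Delta_f=\Delta_R+\Delta_{f-R}\succeq-\epsilon\I$, which is (a).
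\end{proof}

The last implication does not use that $R$ is rational, so the largest violation
of operator monotonicity is exactly twice the distance to the operator monotone
functions. Letting $\epsilon\to0$ recovers the classical fact that a continuous
operator monotone function on $K$ is a uniform limit of rational ones. The
equivalence of (a) and (b) also shows that violations do not accumulate: over
any sequence of rank-one updates with spectra in $K$, the total violation is no
larger than the worst one possible in a single step.

\begin{thebibliography}{99}

\bibitem[Adamjan et~al.(1971)]{AAK71}
V.~M. Adamjan, D.~Z. Arov, and M.~G. Kre\u{\i}n.
Analytic properties of Schmidt pairs for a Hankel operator and the generalized
Schur--Takagi problem. \emph{Math. USSR-Sb.}, 15:31--73, 1971.

\bibitem[Aleksandrov and Peller(2010)]{AP10}
A.~B. Aleksandrov and V.~V. Peller.
Functions of operators under perturbations of class $S_p$.
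\emph{J. Funct. Anal.}, 258:3675--3724, 2010.

\bibitem[Alpay and Rovnyak(1999)]{AR99}
D.~Alpay and J.~Rovnyak.
Loewner's theorem for kernels having a finite number of negative squares.
\emph{Proc. Amer. Math. Soc.}, 127:1109--1117, 1999.

\bibitem[Ansari(2026)]{Ansari26}
K.~Ansari.
Maximal-rank squeezing from rank-one quenches: an exact spectral-reachability
theorem for Gaussian bosonic systems. arXiv:2608.21434, 2026.

\bibitem[Beckermann et~al.(2021)]{BCKS21}
B.~Beckermann, A.~Cortinovis, D.~Kressner, and M.~Schweitzer.
Low-rank updates of matrix functions II: rational Krylov methods.
\emph{SIAM J. Numer. Anal.}, 59:1325--1347, 2021.

\bibitem[Beckermann et~al.(2018)]{BKS18}
B.~Beckermann, D.~Kressner, and M.~Schweitzer.
Low-rank updates of matrix functions.
\emph{SIAM J. Matrix Anal. Appl.}, 39:539--565, 2018.

\bibitem[Beckermann and Townsend(2017)]{BT17}
B.~Beckermann and A.~Townsend.
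On the singular values of matrices with displacement structure.
\emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.

\bibitem[Bernstein and Van~Loan(2000)]{BV00}
D.~S. Bernstein and C.~F. Van~Loan.
Rational matrix functions and rank-1 updates.
\emph{SIAM J. Matrix Anal. Appl.}, 22:145--154, 2000.

\bibitem[Brockett(1976)]{Brockett76}
R.~W. Brockett.
Some geometric questions in the theory of linear systems.
\emph{IEEE Trans. Automat. Control}, 21:449--455, 1976.

\bibitem[Filip et~al.(2018)]{FNTB18}
S.-I. Filip, Y.~Nakatsukasa, L.~N. Trefethen, and B.~Beckermann.
Rational minimax approximation via adaptive barycentric representations.
\emph{SIAM J. Sci. Comput.}, 40:A2427--A2455, 2018.

\bibitem[Greenbaum(1979)]{Greenbaum79}
A.~Greenbaum.
Comparison of splittings used with the conjugate gradient algorithm.
\emph{Numer. Math.}, 33:181--193, 1979.

\bibitem[Gupta et~al.(2018)]{GKS18}
V.~Gupta, T.~Koren, and Y.~Singer.
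Shampoo: preconditioned stochastic tensor optimization.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Kre\u{\i}n and Naimark(1981)]{KN81}
M.~G. Kre\u{\i}n and M.~A. Naimark.
The method of symmetric and Hermitian forms in the theory of the separation of
the roots of algebraic equations.
\emph{Linear Multilinear Algebra}, 10:265--308, 1981.

\bibitem[Levin(1986)]{Levin86}
A.~L. Levin.
On the degree of complex rational approximation to real functions.
\emph{Constr. Approx.}, 2:213--219, 1986.

\bibitem[Loewner(1934)]{Loewner34}
K.~L\"owner.
\"Uber monotone Matrixfunktionen. \emph{Math. Z.}, 38:177--216, 1934.

\bibitem[Ruttan and Varga(1989)]{RV89}
A.~Ruttan and R.~S. Varga.
A unified theory for real vs.\ complex rational Chebyshev approximation on an
interval. \emph{Trans. Amer. Math. Soc.}, 312:681--697, 1989.

\bibitem[Shmueli et~al.(2022)]{SDA22}
S.~Shmueli, P.~Drineas, and H.~Avron.
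Low-rank updates of matrix square roots. arXiv:2201.13156, 2022.

\bibitem[Simon(2019)]{Simon19}
B.~Simon.
\emph{Loewner's Theorem on Monotone Matrix Functions}. Springer, 2019.

\bibitem[Stahl(2003)]{Stahl03}
H.~R. Stahl.
Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
\emph{Acta Math.}, 190:241--306, 2003.

\bibitem[Trefethen(2013)]{Trefethen13}
L.~N. Trefethen.
\emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\end{thebibliography}
\end{document}
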